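\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Complexity of the Cutting-plane Algorithm\\
for Inverse Integer Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard algorithm for inverse integer linear optimization alternates
between a master problem, which proposes an objective vector, and the forward
problem, whose optimal solution supplies a cut. We show that it can take
exponentially many iterations, even though every cut is kept and however ties
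are broken. For each fixed $p\in[1,\infty)$, we construct binary programs with
$n$ variables, a feasible target, and a forward problem solvable in $O(n)$
arithmetic operations, on which every run under the $\ell_p$ norm takes
$2^{\Omega(n)}$ iterations. For $p=1$, the estimated objective has integer
entries of size $O(n^2)$. The same bound holds for the inverse shortest path
problem in an acyclic graph, both under suitably weighted $\ell_p$ norms with a
feasible target and under the $\ell_\infty$ norm with an infeasible rational
target. Under the $\ell_1$ norm, a bound of $2^{\Omega(\sqrt n)}$ survives the
use of exactly solved $\ell_1$ trust region subproblems. In contrast, under the
unweighted Euclidean norm and with a feasible target, the number of iterations
is polynomial in $n$ for binary programs whose convex hull has a description
with polynomially bounded integer coefficients.
\end{abstract}

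\section{Introduction}

This paper concerns the number of forward problems solved by the cutting-plane
algorithm for inverse mixed integer linear optimization. The algorithm is due
to \citet{wang} and appears as Algorithm~1 in \citet{br}. The latter authors
also show, by the equivalence of optimization and separation \citep{gls}, that
polynomially many forward solves suffice under the $\ell_1$ and $\ell_\infty$
norms. That argument relies on the ellipsoid method. It is natural to ask
whether the simple algorithm, which is the one implemented in practice, has a
similar guarantee.

We show that it has none, under any $p$-norm. Its worst case on binary programs
is $2^{\Theta(n)}$ iterations, which matches complete enumeration up to the
constant in the exponent. The forward problems in our examples are easy, and
the lower bounds hold for every choice among alternative optima.

\subsection{Formulations}

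Let $\S\subseteq\R^n$ be the nonempty, bounded feasible set of a mixed integer
linear optimization problem. The \emph{forward problem} with objective $d$ is
$\max_{x\in\S}d^\top x$. Given an \emph{estimate} $c\in\Q^n$ and a
\emph{target} $x^0\in\Q^n$, the inverse problem is
\begin{equation}\label{eq:inv}\tag{INV}
\min\{\|c-d\| \mid d^\top(x-x^0)\le0\ \ \forall x\in\S\}.
\end{equation}
The target is \emph{feasible} if $x^0\in\S$. Like \citet{br}, we do not require
this in general. We call $d^\top(x-x^0)$ the \emph{violation} of $x$ at $d$. A
\emph{weighted} $\ell_p$ norm has the form $(\sum_e|w_eu_e|^p)^{1/p}$ with
$w>0$. Norms are unweighted unless we say otherwise. We identify sets with
their incidence vectors and write $u(X)=\sum_{e\in X}u_e$.

In a \emph{path problem}, $\S$ consists of the $s$--$t$ paths of an acyclic
digraph with $n$ arcs. We maximize profit throughout, and negating the
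objective gives the shortest path problem. Table~\ref{tab:results} lists the
results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Forward problem & Target & Norm & Iterations & \\
\hline
path & feasible & weighted $\ell_p$, $p<\infty$ & $2^{\Omega(n)}$ &
Theorem~\ref{th:path}\\
path & infeasible & $\ell_\infty$ & $2^{\Omega(n)}$ & Theorem~\ref{th:inf}\\
binary & feasible & $\ell_p$, fixed $p<\infty$ & $2^{\Omega(n)}$ &
Theorems~\ref{th:one}, \ref{th:p}\\
\hline
binary & feasible & $\ell_\infty$ & $\le n+1$ in some run &
Proposition~\ref{prop:inf}\\
binary, hull coefficients $\le\Delta$ & feasible & $\ell_2$ &
$O(\Delta^2n^9\log n)$ & Theorem~\ref{th:two}\\
\hline
\end{tabular}
\caption{The lower bounds hold for every run on the instances we construct.
The upper bounds hold for all instances of the stated kind.\label{tab:results}}
\end{table}

\subsection{Previous Work}

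\citet{ao} study the inverse versions of shortest path and other network
problems under the $\ell_1$ and $\ell_\infty$ norms, with and without weights,
and show that they are polynomially solvable.

\citet{wang} proves that the cutting-plane algorithm terminates. \citet{bcz}
speed it up by solving the forward problem within a trust region around the
target. The survey of \citet{cmz} and the recent study of \citet{holani} point
to the number of extreme points as the possible worst case. We know of no
earlier proof that this algorithm can need superpolynomially many iterations.
\citet{kitaoka} gives explicit iteration bounds for a data-driven version of
the inverse problem.

\citet[Section~3.3.2]{nesterov} presents an exponential example for the related
method of \citet{kelley}. It uses a nonpolyhedral function and an unfavorable
choice among the solutions of the master problem. \citet{dhr} show that Wolfe's
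minimum norm point method is exponential. Their input is an explicit list of
points, so the bound depends on the method discarding points and finding them
again. This cannot happen when all cuts are kept.

Our network is nested in the manner of those of \citet{zadeh} and \citet{ds},
which make flow algorithms count in binary. The additional task here is to
render exponentially many retained cuts harmless. Our Euclidean upper bound
combines two known ideas: the linear convergence of corrective Frank--Wolfe
methods \citep{lj,bs}, and the lemma of Goemans on geometrically decreasing
sums \citep[see][]{radzik}.

Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:main} treats the
polynomial cases and then proves the lower bounds.

\section{The Cutting-plane Algorithm}\label{sec:alg}

The algorithm starts with $\E_0=\emptyset$. Iteration $k=1,2,\dots$ has three
steps.
\begin{enumerate}
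\item Solve the \emph{master problem}: choose $d^k$ minimizing $\|c-d\|$
subject to $d^\top(x-x^0)\le0$ for all $x\in\E_{k-1}$.
\item Solve the forward problem: choose $x^k\in\S$ of largest violation at
$d^k$.
\item If this violation is at most $0$, stop. Otherwise set
$\E_k=\E_{k-1}\cup\{x^k\}$.
\end{enumerate}
A \emph{run} is any sequence of choices allowed by these steps. No point is
added twice, so a run on a binary program has at most $2^n+1$ iterations.

Suppose that $\S\subseteq\{0,1\}^n$ and the target is feasible. After
complementing variables, we may assume that $x^0=0$. In terms of the
\emph{prices} $u=c-d$, the master problem is then the covering problem
\begin{equation}\label{eq:cover}
\min\{\|u\| \mid u(x)\ge c(x)\ \ \forall x\in\E_{k-1}\}.
\end{equation}
Under a weighted or unweighted $\ell_p$ norm with $p<\infty$, every optimal
solution has $u\ge0$, since a negative price can be replaced by $0$. In
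particular, the violation of $x$ never exceeds $c(x)$.

\section{Complexity of the Algorithm}\label{sec:main}

\subsection{Polynomial Cases}

The first case is a known property of the method of \citet{dinkelbach}
\citep[see][]{radzik}, restated for our setting.

\begin{proposition}\label{prop:inf}
If $x^0\in\S\subseteq\{0,1\}^n$, then some run under the $\ell_\infty$ norm has
at most $n+1$ iterations.
\end{proposition}

\begin{proof}
Problem~\eqref{eq:cover} has an optimal solution with all prices equal to some
$\theta_k\ge0$, and we always choose it. Suppose that iterations $k$ and $k+1$
both add a cut. Then $\theta_{k+1}=c(x^k)/|x^k|>\theta_k$. The violation
$c(x)-\theta|x|$ of $x^k$ is at least that of $x^{k+1}$ at $\theta_k$, and is
smaller at $\theta_{k+1}$. Hence $|x^{k+1}|<|x^k|$, and at most $n$ cuts are
added.
\end{proof}

\begin{theorem}\label{th:two}
Let $x^0\in\S\subseteq\{0,1\}^n$ and $\conv(\S)=\{x\mid Ax\le b\}$, where the
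entries of $A$ are integers of absolute value at most $\Delta$. For every $c$,
every run under the $\ell_2$ norm has $O(\Delta^2n^9\log n)$ iterations.
\end{theorem}

\begin{proof}
Assume $x^0=0$. By Moreau's decomposition, $u^k=c-d^k$ is the projection of $c$
onto $\cone(\E_{k-1})$ and is orthogonal to $d^k$. Write $u^k$ as a positive
combination of linearly independent members of $\E_{k-1}$, and let $\bar x$ be
the sum of these members. Each of them is orthogonal to $d^k$. Thus
$u^k=\Pi_kc$, where $\Pi_k$ is the orthogonal projector onto their span. Define
$u^*=c-d^*=\Pi_*c$ in the same way for~\eqref{eq:inv}, and put
\[
G_k=\|d^k\|_2^2-\|d^*\|_2^2=c^\top(\Pi_*-\Pi_k)c\ge0 .
\]
If iteration $k$ adds a cut of violation $\phi>0$, then moving from $u^k$ in
the direction $x^k$ shows that $G_{k+1}\le G_k-\phi^2/n$.

Let $z=u^*-u^k$ and $z'=z+\Delta\|z\|_1\bar x$. We claim that
$z'\in\cone(\S)$. This cone is described by the rows $a$ of $A$ with right-hand
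side $0$. If $a^\top u^k=0$, then $a^\top z\le0$ and $a^\top\bar x=0$.
Otherwise $a^\top\bar x\le-1$ and $a^\top z\le\Delta\|z\|_1$. This proves the
claim. So $z'$ is a nonnegative combination of nonzero binary vectors in $\S$,
and its coefficients sum to at most $\|z'\|_1\le2\Delta n^{5/2}\|z\|_2$. As
$d^{k\top}z=d^{k\top}z'$, we obtain
\[
G_k=2d^{k\top}z-\|z\|_2^2\le4\Delta n^{5/2}\phi\|z\|_2-\|z\|_2^2
\le4\Delta^2n^5\phi^2 .
\]
Hence $G_{k+1}\le(1-1/(4\Delta^2n^6))G_k$, and $G_k$ falls by a factor of at
least $4$ in every $\lceil6\Delta^2n^6\rceil$ iterations.

Sample the iterations that add a cut at this spacing, and let $J$ be the number
of samples. A Gram determinant of at most $n$ binary vectors is at most $n^n$.
There is therefore an integer $D_k\in[n^{2n},2n^{2n}]$ for which
$M_k=D_k(\Pi_*-\Pi_k)$ is integral, with entries at most $4n^{2n}$ in absolute
value. The sampled numbers $c^\top M_kc$ are positive, and each is at most half
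the previous one. Their $2^J$ subset sums are thus distinct, and so are the
corresponding sums of matrices. It follows that $2^J\le(8Jn^{2n}+1)^{n^2}$,
which gives $J=O(n^3\log n)$.
\end{proof}

Theorem~\ref{th:two} applies with $\Delta=1$ to path problems, spanning trees,
and matchings.

\subsection{General Case}

\paragraph{Definitions.}
Fix an integer $m\ge1$ and put
\[
H=4m,\qquad U=8m,\qquad N=2^{m+1}-2 .
\]
We group the indices $1,\dots,2m$ into $m$ \emph{levels}, level $l$ consisting
of $2l-1$ and $2l$. Let $r_i=H+1$ for odd $i$ and $r_i=H$ for even $i$.

\begin{definition}
A \emph{type} is a pair $(i,Z)$, where $i$ is an index and $Z$ is a set of
indices from levels before that of $i$. Its \emph{deficit} at $v\in\R^{2m}$ is
\[
r_i-v_i+\sum_{j\in Z}(2-v_j).
\]
The \emph{greedy solution} of a set $F$ of types is defined for
$i=1,\dots,2m$ in turn by
\[
v_i=\max\bigl(\{0\}\cup\{r_i+2|Z|-v(Z)\mid(i,Z)\in F\}\bigr).
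\]
\end{definition}

Every type satisfies $r_i+2|Z|\le U-3$.

\begin{definition}
A \emph{counter network} is an acyclic digraph with a source, a sink, arc
profits $\pi$, and distinguished \emph{counter arcs} $a_1,\dots,a_{2m}$, with
two properties. First, each source--sink path $P$ has a type $(i,Z)$, meaning
that its counter arcs are the $a_j$ with $j\in Z\cup\{i\}$ and that
$\pi(P)=r_i+2|Z|$. Second, every type occurs. The remaining arcs are called
\emph{ordinary}.
\end{definition}

Our basic network $\Gamma_m$ has the nodes
\[
s_1,s_1',s_2,s_2',\dots,s_m,s_m',\quad t_m',t_m,\dots,t_1',t_1,
\]
listed in topological order, with source $s_1$ and sink $t_1$. Its $8m-4$ arcs
are as follows.
\begin{itemize}
\item For $l\le m$, the counter arcs $a_{2l-1}=(s_l,s_l')$ and
$a_{2l}=(t_l',t_l)$ have profit $2$.
\item For $l\le m$, the arc $(s_l',t_l)$ has profit $H-1$ and the arc
$(s_l,t_l')$ has profit $H-2$.
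\item For $l<m$, the arcs $(s_l,s_{l+1})$, $(s_l',s_{l+1})$, $(t_{l+1},t_l')$,
and $(t_{l+1},t_l)$ have profit $0$.
\end{itemize}
A path uses exactly one arc of the second group, say at level $l$. It then uses
exactly one counter arc of level $l$ and none of a later level. It may use or
bypass each counter arc of an earlier level. So $\Gamma_m$ is a counter network
with one path of each type.

\paragraph{Informal Discussion.}
We will arrange for the master problem to put its prices on the counter arcs
and to choose them greedily. Each level then stores a bit, which is $1$ when
both of its prices are at least $H$ and $0$ when both vanish. A best path
collects the profit of the unpriced counter arcs and bypasses the expensive
ones. Its cut therefore contains every earlier level whose bit is $0$. When one
of those bits later becomes $1$, its two prices alone satisfy the cut. The
later levels then return to $0$ and have to be rebuilt with new cuts.

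Setting a bit takes two iterations, and the second cut must be found before any
rebuilding starts. This is why the two counter arcs of a level lie on opposite
sides of the network. Table~\ref{tab:ex} shows the case $m=2$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$k$ & Greedy solution & Type of largest deficit & Deficit\\
\hline
1 & $(0,0,0,0)$ & $(3,\{1,2\})$ & 13\\
2 & $(0,0,13,0)$ & $(4,\{1,2\})$ & 12\\
3 & $(0,0,13,12)$ & $(1,\emptyset)$ & 9\\
4 & $(9,0,4,3)$ & $(2,\emptyset)$ & 8\\
5 & $(9,8,0,0)$ & $(3,\emptyset)$ & 9\\
6 & $(9,8,9,0)$ & $(4,\emptyset)$ & 8\\
\hline
\end{tabular}
\caption{The counter for $m=2$.\label{tab:ex}}
\end{table}

\paragraph{Formal Proofs.}
The first lemma analyzes the counter. The second shows that a master problem
with suitably graded costs follows it, even when the data are slightly
perturbed.

\begin{lemma}\label{lem:count}
There are types $\tau_1,\dots,\tau_N$ with the following property for
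$0\le k<N$. At the greedy solution of $\{\tau_1,\dots,\tau_k\}$, the deficit of
$\tau_{k+1}$ is at least $H$ and exceeds that of every other type by at least
$1$.
\end{lemma}

\begin{proof}
For a word $\alpha\in\{0,1\}^m$, let $Z_l(\alpha)$ be the union of the levels
$l'<l$ with $\alpha_{l'}=0$. Go through the words other than $1\cdots1$ in
lexicographic order. A word $\alpha$ whose last $0$ is in position $l$
contributes $(2l-1,Z_l(\alpha))$ and then $(2l,Z_l(\alpha))$. This defines the
$N$ types.

We first show that the greedy solution of the types contributed before $\alpha$
is
\begin{equation}\label{eq:state}
v_i=\alpha_l\,\bigl(r_i+2|Z_l(\alpha)|\bigr)\qquad\text{for $i$ in level $l$.}
\end{equation}
We use induction on $l$. A contributed type $(i,Z)$ with $i$ in level $l$ comes
from a word $\beta=\beta_1\cdots\beta_{l-1}01\cdots1$ preceding $\alpha$.
Suppose that $\beta$ first differs from $\alpha$ in a position $l'<l$. Then
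$\beta_{l'}=0$ and $\alpha_{l'}=1$, so $v(Z)\ge2H+1>r_i+2|Z|$ and the type has
no effect on $v_i$. There is one word of this form that agrees with $\alpha$
before position $l$. It has $Z=Z_l(\alpha)$ and $v(Z)=0$, and it precedes
$\alpha$ exactly when $\alpha_l=1$. This proves~\eqref{eq:state}.

Now let $l$ be the position of the last $0$ of $\alpha$, and put
$Z=Z_l(\alpha)$ and $h=H+2|Z|$. Every entry in~\eqref{eq:state} is $0$ or at
least $4$. For $i$ in level $l'$, the deficit is therefore uniquely maximized
by the set $Z_{l'}(\alpha)$. The maximum is $0$ if $\alpha_{l'}=1$, and it is
at most $h-3$ if $\alpha_{l'}=0$ and $l'<l$. It equals $h+1$ for $i=2l-1$ and
$h$ for $i=2l$. So $(2l-1,Z)$ is the unique type of largest deficit.

Add this type. The levels before $l$ keep their values, while $v_{2l-1}=h+1$
and $v_{2l}=0$. Consider an index $i$ in a level $l'>l$. As before, words that
differ from $\alpha$ before position $l$ have no effect on $v_i$. The other
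contributing words agree with $\alpha$ through position $l$. Their sets have
the form $Z\cup\{2l-1,2l\}\cup Y$, where $Y$ lies in the levels strictly
between $l$ and $l'$, and $Y=\emptyset$ occurs. Such a type requires
\[
v_i\ge r_i-H+3+\sum_{j\in Y}(2-v_j).
\]
By induction on $i$, we get $v_i=r_i-H+3\in\{3,4\}$. The largest deficit with
this index is then $r_i-v_i+2|Z|+2=h-1$. The largest deficit with index $2l-1$
is now $0$, and the deficits for index $2l$ and for the earlier levels are
unchanged. So $(2l,Z)$, with deficit $h$, is the unique type of largest
deficit. All deficits are integers, which gives the margin of $1$.
\end{proof}

For a counter network with $\nu$ arcs, put $\eta=4^{-m-1}/(\nu+2)$. Say that
$a_j$ is \emph{later} than $e$ if $e$ is ordinary, or if $e=a_i$ with $i<j$.
Convex, differentiable, increasing functions $f_e$ on $[0,\infty)$ are
\emph{graded} if
\[
f_e'(\eta)>\sum_{a_j\text{ later than }e}f_{a_j}'(U)
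\qquad\text{for every arc }e.
\]
For example, let $\bar w_e=1$ on ordinary arcs and $\bar w_{a_i}=2^{-i}$. Then
the functions $f_e(v)=\bar w_ev$ are graded.

\begin{lemma}\label{lem:track}
In a counter network, let the $f_e$ be graded, and let
$|\varepsilon_P|\le\eta$ for every path $P$. Let $\E$ be a set of paths whose
set of types is $\{\tau_1,\dots,\tau_k\}$, where $0\le k<N$. Let $v$ be any
optimal solution of
\begin{equation}\label{eq:graded}
\min\Bigl\{\sum_ef_e(v_e)\Bigm| v\ge0,\ \
v(P)\ge\pi(P)+\varepsilon_P\ \ \forall P\in\E\Bigr\}.
\end{equation}
Then the value of $\pi(P)+\varepsilon_P-v(P)$ on any path of type $\tau_{k+1}$
is at least $H-\frac14$ and is larger than its value on any path of another
type.
\end{lemma}

\begin{proof}
Put $g_e=0$ for ordinary $e$. For $e=a_i$, let $g_e$ be the maximum of $0$ and
of the numbers $\pi(P)+\varepsilon_P-v(P\setminus\{e\})$, taken over the paths
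$P\in\E$ whose type has index $i$. By feasibility, $v_e\ge g_e$.

Suppose that $v_e>g_e+\eta$. Lower $v_e$ by a small amount, and raise by the
same amount each later counter arc whose price is below $U$. Consider a path
$P\in\E$ of type $(j,Z)$ that contains $e$. If $a_j=e$, its constraint had
slack. Otherwise $a_j$ is later than $e$. In that case either $a_j$ was raised,
or its price is at least $U$ and satisfies the constraint alone. So the change
is feasible. It lowers the cost because the functions are graded, which is a
contradiction. Hence $0\le v_e-g_e\le\eta$ for all $e$.

Let $\bar v$ be the greedy solution of $\{\tau_1,\dots,\tau_k\}$. Let
$D_0\le\nu\eta$ be the total price of the ordinary arcs, and put
$D_i=D_{i-1}+|v_{a_i}-\bar v_i|$. Comparing the definitions gives
$|g_{a_i}-\bar v_i|\le D_{i-1}+\eta$, so $D_i\le2D_{i-1}+2\eta$. Therefore
\[
D_{2m}+2\eta\le4^m(\nu+2)\eta=\tfrac14 .
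\]
For every path $P$, the number $\pi(P)+\varepsilon_P-v(P)$ is thus within
$\frac14$ of the deficit of its type at $\bar v$. Now apply
Lemma~\ref{lem:count}.
\end{proof}

Each proof below shows that, after an initial phase, every optimal master
solution yields an optimal solution of~\eqref{eq:graded}, with path $P$ having
violation $\pi(P)+\varepsilon_P-v(P)$ and no other point of $\S$ having
positive violation. By Lemma~\ref{lem:track} and induction, the next $N$
iterations then add paths of types $\tau_1,\dots,\tau_N$.

Let $\Gamma_m^+$ be $\Gamma_m$ with an additional arc $e_0=(s_1,t_1)$. It has
$n=8m-3$ arcs.

\begin{theorem}\label{th:path}
For the path problem on $\Gamma_m^+$, there are a feasible target, an estimate
with entries in $\{0,\dots,4m\}$, and weights of $O(m^2)$ bits each, such that
for every $p\in[1,\infty)$, every run under the weighted $\ell_p$ norm has at
least $2^{m+1}-1$ iterations.
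\end{theorem}

\begin{proof}
Let the target be the path $\{e_0\}$. Put $c=\pi$ on $\Gamma_m$ and
$c_{e_0}=0$. Define $v_e=\pi_e-d_e$ on $\Gamma_m$ and $v_{e_0}=d_{e_0}$. A path
$P$ of $\Gamma_m$ has violation $\pi(P)-v(P)-v_{e_0}$. So $e_0$ acts as an
ordinary arc of profit $0$ placed in front of $\Gamma_m$, and we apply
Lemma~\ref{lem:track} to that network.

Let $K=2U/\eta$. Give weight $1$ to the ordinary arcs and weight $K^{-i}$ to
$a_i$. The master problem is~\eqref{eq:graded} with $\varepsilon=0$ and
$f_e(v)=w_e^pv^p$. These functions are graded, because for $0\le i\le2m$,
\[
\sum_{j>i}K^{-jp}U^{p-1}<2K^{-(i+1)p}U^{p-1}\le K^{-ip}\eta^{p-1}.\qedhere
\]
\end{proof}

The next result concerns Algorithm~1 of \citet{br} in the norm for which it is
stated. Here the target supplies the weights.

\begin{theorem}\label{th:inf}
For the path problem on $\Gamma_m^+$, there are a rational target $x^0\notin\S$
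and an estimate, with $O(m)$ bits per entry, such that every run under the
$\ell_\infty$ norm has at least $2^{m+1}$ iterations.
\end{theorem}

\begin{proof}
Let $\nu$ and $\eta$ refer to $\Gamma_m$. Put
$w=\eta\bar w/(\nu(\nu+3)U)$ and $\omega=\sum_ew_e$, so that
$(\nu+3)\omega U\le\eta$. Extend $w$ and $\pi$ by $0$ on $e_0$, and set
\[
x^0=w,\qquad c_e=\pi_e-U\quad(e\ne e_0),\qquad c_{e_0}=U+w^\top\pi .
\]
At $d=c$, every path of $\Gamma_m$ has negative profit. The first iteration
therefore returns $\{e_0\}$, whose violation is $(1+\omega)U$, and adds the cut
$d_{e_0}\le w^\top d$. All later cuts have the form $d(P)\le w^\top d$.

Let $d$ be optimal for a later master problem, with value $\theta$. For
$e\ne e_0$, put $v_e=c_e+\theta-d_e\in[0,2\theta]$. The first cut and the bound
$d_{e_0}\ge c_{e_0}-\theta$ give $(1+\omega)(\theta-U)\ge w^\top v\ge0$. Since
the zero vector is feasible, we also have
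$\theta\le\|c\|_\infty\le U+\omega U$. In particular, $|d_e|\le3U$ for
$e\ne e_0$. The violation of $P$ is $\pi(P)+\varepsilon_P-v(P)$, where
\[
\varepsilon_P=|P|(\theta-U)-w^\top d,\qquad
|\varepsilon_P|\le(\nu+3)\omega U\le\eta .
\]

Fix these numbers $\varepsilon_P$. We claim that $v$ solves~\eqref{eq:graded}
for the graded objective $w^\top v$. If not, take an optimal $v'$. It satisfies
$w^\top v'<w^\top v$ and $0\le v'_e\le U\le2\theta$. Put $d'_e=d_e+v_e-v'_e$
for $e\ne e_0$ and $d'_{e_0}=d_{e_0}$. Then $\|c-d'\|_\infty\le\theta$, and
$d'(P)\le w^\top d<w^\top d'$ for every path added so far, including $\{e_0\}$.
All cuts hold strictly at $d'$. Moving $d'$ slightly toward $c$ then
contradicts the optimality of $\theta$.
\end{proof}

The forward optima in this proof are unique and have positive violation. The
same iterations therefore occur for the linear optimization problem over the
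pyramid $\conv(\S\cup\{x^0\})$, in which the target is a vertex.

We turn to unweighted norms and feasible targets. In the next two theorems, the
variables are the arcs of $\Gamma_m$ and some \emph{auxiliary} variables. The
set $\S$ consists of the target $x^0=0$, the paths of $\Gamma_m$, and a list of
$O(n)$ further points. Each listed point has at most five nonzero entries, one
of them auxiliary. We call such a set a \emph{path problem with a list}. Its
forward problem is solved in $O(n)$ arithmetic operations, by finding a longest
path and scanning the list.

Such a set is also the feasible set of a binary program of polynomial size in
the same variables. Take the constraints for a flow of value at most $1$, and
relax each by $n$ times the sum of the auxiliary variables. Require
$\sum_ex_e\le5+n(1-x_g)$ for each auxiliary $g$. Finally, exclude each of the
$O(n^5)$ remaining unwanted binary points by one inequality.

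\begin{theorem}\label{th:one}
There is a path problem with a list, with $n=16m-4$ variables and an estimate
with entries in $\{0,\dots,512m^2\}$, on which every run under the $\ell_1$
norm has at least $2^{m+1}$ iterations.
\end{theorem}

\begin{proof}
For $j=1,\dots,2m$, introduce auxiliary variables $z_{j-1},y_j,y_j',q_j$. List
the following four sets $R$, with multipliers $\lambda_R$ for use in the proof.
The element $z_{2m}$ is omitted.
\[
\begin{array}{c|cccc}
R & \{z_{j-1},y_j,q_j\} & \{z_{j-1},y_j'\} & \{y_j,y_j',z_j\} & \{a_j,q_j\}\\
\hline
\lambda_R & 2^{-j} & 2^{-j} & 1-2^{-j} & 1-2^{-j}
\end{array}
\]
Put $c=\pi$ on the arcs and $c_g=8U^2$ on the auxiliary variables.

For prices $u\ge0$, let $v$ be the restriction of $u$ to the arcs, and let
$\sigma_R=u(R)-c(R)$. The multipliers of the sets containing any given
auxiliary variable sum to $1$. Hence
\begin{equation}\label{eq:identity}
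\|u\|_1=\sum_R\lambda_Rc(R)+\sum_R\lambda_R\sigma_R+\bar w^\top v .
\end{equation}

Conversely, any $v$ and $\sigma$ with $0\le v_e\le U$ and $|\sigma_R|\le U^2$
arise from some $u\ge0$. To see this, write $h=u-c$, and let
$\sigma^1,\dots,\sigma^4$ be the values for the four sets with index $j$.
Starting from $h_{z_{2m}}=0$, solve for $j=2m,\dots,1$:
\begin{align*}
h_{q_j}&=\sigma^4+2-v_{a_j}, &
h_{z_{j-1}}&=\tfrac12(h_{z_j}+\sigma^1+\sigma^2-\sigma^3-h_{q_j}),\\
h_{y_j}&=\sigma^1-h_{z_{j-1}}-h_{q_j}, &
h_{y_j'}&=\sigma^2-h_{z_{j-1}}.
\end{align*}
Inductively, $|h_{q_j}|\le2U^2$ and $|h_{z_{j-1}}|\le5U^2$, and the other two
entries are at most $8U^2$ in absolute value. So $u\ge0$.

Suppose that no path has been added yet and that some listed set is still
missing from the master problem. Let $R$ be a missing set with the largest
multiplier. The prices with $v=0$, $\sigma_R=-U^2$, and all other entries of
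$\sigma$ zero are feasible. By~\eqref{eq:identity}, every optimal solution has
$\sum_{R'}\lambda_{R'}\sigma_{R'}\le-\lambda_RU^2$. Only missing sets can have
$\sigma_{R'}<0$, and there are at most $8m=U$ of them. So one of them has
violation at least $U$, which is more than any path can have. The first $8m$
iterations therefore add exactly the listed sets.

From then on, the master problem requires $\sigma\ge0$. An optimal solution
of~\eqref{eq:graded} with objective $\bar w^\top v$ and $\varepsilon=0$ has
entries at most $U$, so it extends to prices with $\sigma=0$.
By~\eqref{eq:identity}, the arc prices of every optimal master solution are
then optimal for~\eqref{eq:graded}.
\end{proof}

For $p>1$, the marginal cost of a price grows with its size, so unequal
starting prices give graded costs. The difficulty is to enforce those starting
prices, since every cut is homogeneous in $d$. We tie the arcs to reference
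variables and hold each reference in place by a doubling chain.

\begin{theorem}\label{th:p}
Fix a real number $p\in(1,\infty)$. There is a path problem with a list, with
$O(m)$ variables and an integer estimate with $O(m)$ bits per entry, on which
every run under the $\ell_p$ norm has at least $2^{m+1}$ iterations. The
implied constants depend on $p$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Fix an integer $K$ with $(K/2)^{p-1}\ge2$. Put
$T_{a_i}=2UK^{2m-i}$, and $T_e=2UK^{2m}$ on ordinary arcs. Let
$Q=\sum_e(T_e+U)^p$ and $\zeta=\eta/(9\nu)$. The function
$\psi(\xi)=|1+\xi|^p-1-p\xi$ is convex, with $\psi(0)=\psi'(0)=0$ and
$\psi''(0)>0$. So $\psi(\xi)\ge\kappa\min\{|\xi|,\xi^2\}$ for some $\kappa>0$
depending only on $p$. Choose $T=2^L$ with $L=O(m)$ such that
$T\kappa\zeta\ge2p$ and $Q\le\zeta pT^{p-1}$. Treating $|\xi|\ge\zeta$ and
$|\xi|<\zeta$ separately gives
\begin{equation}\label{eq:psi}
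\xi+\tfrac Tp\,\psi(\xi)\ge|\xi|-2\zeta\qquad\text{for all }\xi\in\R .
\end{equation}

\emph{Construction.} For each of the at most four values $\gamma$ taken by
$\pi$, introduce a \emph{chain} of variables $z_0$ and $y_j,y_j',z_j$ for
$j=1,\dots,L$. Its \emph{rows} are the sets
\[
R_j^1=\{z_{j-1},y_j\},\qquad R_j^2=\{z_{j-1},y_j'\},\qquad
R_j^3=\{y_j,y_j',z_j\},
\]
with multipliers $\lambda_R=2^{-j}$, $2^{-j}$, and $1-2^{-j}$, respectively.
Each arc $e$ also has a row $R_e=\{e,z_0\}$, with $z_0$ taken from the chain
for $\gamma=\pi_e$. Define
\[
\bar d_e=\pi_e,\qquad \bar d_{z_j}=-2^j\gamma,\qquad
\bar d_{y_j}=\bar d_{y_j'}=2^{j-1}\gamma ,
\]
so that $\bar d(R)=0$ for every row. Put $c_e=\bar d_e+T_e$ on arcs and
$c_g=\bar d_g+T$ on chain variables. Call all of these the \emph{base}
variables, and let $C$ be the sum of $|c_g|$ over them.

Number the rows $R^{(1)},\dots,R^{(M)}$. Let $B_M=40C+KT$ and $B_j=10B_{j+1}$
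for $j<M$. Row $j$ receives two private variables $g_j,g_j'$, each with
estimate $B_j$ and with $\bar d=0$. The list consists of the three points
\[
R^{(j)}\cup\{g_j,g_j'\},\qquad\{g_j\},\qquad\{g_j'\}
\]
for each $j$, which we call \emph{stage} $j$. The size bounds follow from
$M=O(m)$.

\emph{The initial phase.} We show that the first $3M$ iterations add the stages
in order. Suppose that exactly the stages before $j$ have been added. A path,
or a point of a stage after $j$, always has violation at most
$B_j/5+C<B_j/4$.

Each optimal base price is at most $C$, since the singleton cuts already pay
for the private variables. The prices of $g_j$ and $g_j'$ are $0$. So the
singletons of stage $j$ have violation $B_j$, while its first point has
violation at least $2B_j-4C>B_j$. That point is added.

Now suppose that one or both singletons of stage $j$ are missing. Let $\{g\}$
be a missing one of least price, let $g'$ be the other private variable, and
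let $b\in R^{(j)}$. The variable $g$ occurs in only one cut. Hence
$u_g\le u_b$, since otherwise shifting a little price from $g$ to $b$ would
lower the norm. If $u_g>0$, that cut is tight, and so
$u_g+u_{g'}+u_b\le2B_j+C$. If $\{g'\}$ is missing, this gives $3u_g\le2B_j+C$.
If it is present, then $u_{g'}\ge B_j$ and $2u_g\le B_j+C$. In all cases
$\{g\}$ has violation at least $(B_j-C)/3>B_j/4$. So a missing singleton is
added, and the stage is completed in three iterations.

\emph{The references stay in place.} Consider an optimal solution $d=\bar d-h$
of a later master problem. For a row $R$, let $\sigma_R$ be the sum of $h$ over
its two private variables. The listed cuts say that $h\ge0$ on private
variables and that $h(R)+\sigma_R\ge0$. A path cut says that $h(P)\ge\pi(P)$.
The vector equal to $U$ on arcs and $0$ elsewhere is a feasible choice of $h$.
Comparing with it gives
\[
X:=\sum_{g\text{ auxiliary}}\bigl(|c_g-d_g|^p-|c_g-\bar d_g|^p\bigr)\le Q .
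\]

We bound $X/(pT^{p-1})$ from below. By convexity and $B_M^{p-1}\ge2T^{p-1}$,
the private variables of a row $R$ contribute at least $2\sigma_R$. A chain
variable $g$ contributes $h_g+\frac Tp\psi(h_g/T)\ge h_g$. For a given chain,
put $\xi=h_{z_L}/T$. Summing over its variables and rows, we have the
identities
\[
\sum_gh_g=\sum_R\lambda_Rh(R)+\xi,\qquad
h_{z_0}=\xi+\sum_{j=1}^L2^{-j}\bigl(h(R_j^1)+h(R_j^2)-h(R_j^3)\bigr).
\]
Also $\lambda_Rh(R)+2\sigma_R\ge\lambda_R|h(R)|$, because
$\sigma_R\ge\max\{0,-h(R)\}$. By the first identity, then~\eqref{eq:psi}, and
then the second identity, the chain and the private variables of its rows
contribute at least
\[
\sum_R\lambda_R|h(R)|+\xi+\tfrac Tp\psi(\xi)
\ \ge\ \sum_R\lambda_R|h(R)|+|\xi|-2\zeta\ \ge\ |h_{z_0}|-2\zeta .
\]
Adding all contributions and using $Q\le\zeta pT^{p-1}$, we obtain
\[
\sum_{\text{chains}}|h_{z_0}|+2\sum_e\sigma_{R_e}\le9\zeta=\eta/\nu .
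\]

\emph{The counter.} For an arc $e$ with $R_e=\{e,z_0\}$, put
$\varepsilon_e=h_{z_0}+\sigma_{R_e}$ and $v_e=h_e+\varepsilon_e$. Then
$|\varepsilon_e|\le\eta/\nu$, and the cut of $R_e$ reads $v_e\ge0$. The
violation of $P$ is $\pi(P)+\varepsilon_P-v(P)$, where
$\varepsilon_P=\sum_{e\in P}\varepsilon_e$ satisfies $|\varepsilon_P|\le\eta$.
Holding the auxiliary variables fixed, we see that $v$
solves~\eqref{eq:graded} with $f_e(v)=(T_e-\varepsilon_e+v)^p$.

These functions are graded. Indeed, $f_e'(\eta)\ge pT_e^{p-1}$ and
$f_e'(U)\le p(2T_e)^{p-1}$. The counter arcs later than $e$ have parameters
$T_e/K^s$ for $s=1,2,\dots$, and $(2/K^s)^{p-1}\le2^{-s}$.
\end{proof}

Finally, we consider two ways of accelerating the algorithm. In the \emph{trust
region variant}, modeled on \citet{bcz}, Step~2 may be solved to optimality
over $\{x\in\S\mid\|x-x^0\|_1\le\rho\}$, with any radius $\rho$ in each
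iteration. In the \emph{pool variant}, Step~3 adds the violated points among
the $k'$ best forward solutions, for some $k'\ge1$. Both variants stop only
when no point of $\S$ has positive violation.

\begin{corollary}\label{cor:trust}
There are instances with $O(m^2)$ variables for which the iteration bounds of
Theorems~\ref{th:path} and~\ref{th:one} hold for the trust region variant.
There are path problems with $O(m)$ arcs for which the iteration bound of
Theorem~\ref{th:path} holds for the pool variant with any $k'\le2^m$.
\end{corollary}

\begin{proof}
The proofs of both theorems apply to any counter network. For trust regions,
subdivide each arc of $\Gamma_m$ from position $i$ to position $j$ of the
topological order into $j-i$ arcs. The first piece keeps the profit and the
name of the arc, and the others are ordinary with profit $0$. All paths of this
network have $4m-1$ arcs, so a trust region containing one of them contains all
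of $\S$. A smaller region contains only the target and, in
Theorem~\ref{th:one}, listed sets. Thus a path is added only when it is optimal
over all of $\S$, and the proofs go through.

For pools, place $m$ pairs of parallel ordinary arcs of profit $0$ in series in
front of $\Gamma_m$. Each type now has $2^m$ paths. By Lemma~\ref{lem:track},
the $k'$ best solutions all have the next type in the sequence.
\end{proof}

\section{Conclusion and Future Directions}

The polynomial bound on forward solves established by \citet{br} does not carry
over to the cutting-plane algorithm itself. The algorithm has worst case
$2^{\Theta(n)}$ on binary programs under each $p$-norm, with a feasible target
when $p$ is finite. Under the $\ell_1$ norm it is not even pseudopolynomial. A
feasibility tolerance offers no remedy there, since each of the exponentially
many cuts in Theorem~\ref{th:one} is violated by more than $4m-1$.

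Each of our constructions uses weights, an infeasible target, or a list of
additional points. For the three most common norms, some such feature is
necessary, because an unweighted path problem with a feasible target always has
a short run. For $p=\infty$ and $p=2$, this follows from
Proposition~\ref{prop:inf} and Theorem~\ref{th:two}. For $p=1$, the optimal
value equals the gap between the best path and the target \citep{ao}. The
master problem attains this value after one cut, so a fortunate choice ends the
run in the second iteration. It would be useful to know how the choices made by
standard linear optimization solvers behave in that case.

Two other questions remain. We do not know whether Theorem~\ref{th:two} extends
to other finite $p>1$. Nor do our lower bounds cover forward solves that stop
early at an arbitrary violated point. For practice, Theorem~\ref{th:two}
suggests that a Euclidean master problem is worth testing wherever the
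application leaves the choice of norm open.

\end{document}
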